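\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\intr}{int}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{On the Limits of Tail Estimates for Sums of\\
Strongly Monotone Random Integer Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aamand, Alon, Knudsen and Thorup used exponential tilting to estimate the point probabilities of a sum of independent strongly monotone integer variables. Their relative error is $O(\sigma\tau^2)$, where $\sigma$ and $\tau$ are the standard deviation and the Lyapunov ratio of the tilted sum. We determine how far this can be improved when every summand is strongly monotone and the tilt is interior to the domain of the moment generating function. For small $\tau$, examples and matching upper bounds show that the worst relative error has order $\tau+\sigma e^{-\Theta(1/\tau^2)}$ in general, order $\tau$ if the domain contains a half-line, and order $\sigma^{-2}$ if it is the whole line. We also construct non-negative strongly monotone variables that are asymptotically normal and have integer means, yet equal their means with probability zero.
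\end{abstract}

\section{Introduction}
In this note we determine how accurately exponential tilting predicts the point probabilities of a sum of independent strongly monotone integer variables. These variables were introduced by Aamand, Alon, Knudsen and Thorup~\cite{AAKT}, and we begin with their definitions.

An integer variable $Z$ is \emph{monotone} if $|\E[e^{i\lambda Z}]|$ is non-increasing for $\lambda\in[0,\pi]$. Let $I_Z$ be the interval of those $\theta\in\R$ with $\E[e^{\theta Z}]<\infty$. For $\theta\in I_Z$, the \emph{tilt} $Z_\theta$ takes the value $n$ with probability proportional to $e^{\theta n}\Pr[Z=n]$. The variable $Z$ is \emph{strongly monotone} if $I_Z\neq\{0\}$ and all its tilts are monotone.

Our setting is as follows. Let $X=\sum_{j\in[k]}X_j$ be a non-constant sum of $k$ independent strongly monotone integer variables, and write $I=I_X$. Let $t$ be an integer such that $\E[X_\theta]=t$ for some $\theta$ in the interior of $I$. Then $Y=X_\theta$ is the sum of independent tilts $Y_j=(X_j)_\theta$. We put
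\[
\sigma^2=\Var[Y],\qquad
\tau=\frac1{\sigma^{3}}\sum_{j\in[k]}\E\big[|Y_j-\E[Y_j]|^3\big],\qquad
R=\sqrt{2\pi}\,\sigma\Pr[Y=t],
\]
so that
\[
\Pr[X=t]=R\cdot\frac{\E[e^{\theta X}]}{\sqrt{2\pi}\,\sigma e^{\theta t}} .
\]
The tail estimate of~\cite[Theorem 2]{AAKT} says that $|R-1|=O(\sigma\tau^2)$. Here $\sigma\tau\ge1/10$ by~\cite[Lemma 1]{AAKT}, but $\sigma\tau$ can be arbitrarily large. The estimate can therefore be vacuous even when $\tau$ is tiny, in which case $Y$ is nearly normal. Our first result gives three obstacles to improving it.

\begin{theorem}\label{thm:lower}
There are universal constants $c,C>0$ such that for $0<\eps\le c$ and $S\ge C/\eps$, each of the following occurs in the above setting, with identically distributed summands, $\tau\le\eps$ and $S\le\sigma\le3S$.
\begin{enumerate}[label=(\roman*),nosep]
\item $I$ is bounded and $R\ge\sigma e^{-C/\eps^2}$.
\item $I$ is a half-line, the summands are non-negative, and $R\ge1+c\eps$.
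\item $I=\R$ and $R\le1-c/\sigma^2$.
\end{enumerate}
\end{theorem}

These examples are the worst possible.

\begin{theorem}\label{thm:upper}
There are universal constants $c,C>0$ such that the following hold in the above setting.
\begin{enumerate}[label=(\roman*),nosep]
\item In all cases, $|R-1|\le C(\tau+\sigma e^{-c/\tau^2})$.
\item If $I$ is unbounded, for instance if the summands are non-negative, then $|R-1|\le C\tau$.
\item If $I=\R$, then $|R-1|\le C/\sigma^2$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\eps$ and $S$ as in Theorem~\ref{thm:lower}, the supremum of $|R-1|$ subject to $\tau\le\eps$ and $S\le\sigma\le3S$ thus has order
\[
\eps+Se^{-\Theta(1/\eps^2)},\qquad \eps,\qquad\text{and}\qquad S^{-2}
\]
in the three cases. For the first, note that either $Se^{-C/\eps^2}\ge2$, so that $R-1\ge R/2$ in example (i), or $Se^{-2C/\eps^2}=O(\eps)$ and example (ii) suffices. The theorem in~\cite{AAKT} needs only the sum to be strongly monotone. Under that weaker assumption our proof still gives parts (i) and (iii) of Theorem~\ref{thm:upper}, but in part (ii) it gives only $R=O(1+\tau)$.
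\end{remark}

The error in Theorem~\ref{thm:upper}(ii) is that of the Berry--Esseen theorem. One might guess that independence serves only to make $Y$ nearly normal, and that $R$ is close to $1$ for every non-negative, strongly monotone and nearly normal variable. This is false.

\begin{theorem}\label{thm:hole}
There are non-negative strongly monotone integer variables $Z_1,Z_2,\dots$, with integer means $t_m$ and variances $\sigma_m^2>0$, such that $\E[e^{u(Z_m-t_m)/\sigma_m}]\to e^{u^2/2}$ for every $u\in\R$, while
\[
\Pr[Z_m=t_m]=0\qquad\text{for every }m.
\]
\end{theorem}

Most of our work goes into Theorem~\ref{thm:hole} (Section~\ref{sec:hole}) and Theorem~\ref{thm:upper}(ii) (Sections~\ref{sec:one} and~\ref{sec:sums}). The examples for Theorem~\ref{thm:lower} are compound Poisson variables (Section~\ref{sec:large}), and the other two upper bounds follow by standard methods.

The closest earlier work is~\cite{AAKT}. McDonald~\cite{McD} proved a local limit theorem for large deviations with non-identical summands. Local limit theorems with error terms can be found in Petrov~\cite{Petrov} and in Giuliano and Weber~\cite{GW}. They involve a measure of the aperiodicity of the summands, and they bound the error uniformly over the integers. No uniform bound of this kind implies Theorem~\ref{thm:upper}(ii), as Example~\ref{ex} explains. For power series, the statement $R\to1$ is Hayman's formula~\cite{Hayman}. It is known that asymptotic normality does not imply it, the usual example being $e^{z^2}$; see~\cite{FM}. That example is supported on the even integers, which monotonicity rules out. Finally, analytic functions in a disc whose modulus decreases along every upper semicircle centred at the origin were studied by Jenkins~\cite{Jenkins} as \emph{circularly symmetric} functions. Lemma~\ref{lem:crit} below is the standard criterion from that theory.

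Throughout, $c$ and $C$ are positive universal constants that may change from line to line.

\section{Point Probabilities That Miss the Estimate}\label{sec:large}
This section proves Theorem~\ref{thm:lower}. We first need a way to recognize strongly monotone variables.

\begin{lemma}\label{lem:crit}
Let $Z$ be a non-constant integer variable with $I_Z\ne\{0\}$. Put $P(z)=\E[z^Z]$ and $\mathcal A=\{z:\im z>0,\ \log|z|\in\intr I_Z\}$. Then $Z$ is strongly monotone if and only if $P$ has no zeros in $\mathcal A$ and $h(z)=zP'(z)/P(z)$ has positive imaginary part there.
\end{lemma}
\begin{proof}
Away from the zeros of $P$ we have $\frac{\partial}{\partial\lambda}\log|P(re^{i\lambda})|=-\im h(re^{i\lambda})$. This proves sufficiency, since monotonicity passes by continuity to any endpoint that belongs to $I_Z$. Conversely, let $Z$ be strongly monotone. A zero in $\mathcal A$ would force $P$ to vanish on an arc, which is impossible. Thus $\im h$ is harmonic and non-negative in $\mathcal A$. It is positive because $h(e^\theta)=\E[Z_\theta]$ is not constant.
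\end{proof}

\begin{remark}
We made the existence of the tilt $\theta$ an assumption. It is asserted in~\cite{AAKT} for all $t$ strictly between the ends of the support, but it can fail. For $P(z)=\exp(\sum_{n\ge1}(z^n-1)/n^3)$ we have $h(z)=\int_0^1\frac{z\log(1/u)}{1-uz}\,du$. This variable is strongly monotone and unbounded, and all its tilts have mean at most $\pi^2/6$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $0<p<1$ and $q=1-p$, let $\gamma_p(z)=pz/(1-qz)$. This is the generating function of a geometric variable with mean $1/p$, second moment $(2-p)/p^2$, and $l$th moment $O(p^{-l})$ for $l\le4$. Since $w/(1-w)^2=(w+1/w-2)^{-1}$, the imaginary part of $z\gamma_p'(z)=pz/(1-qz)^2$ has the sign of $\im z$ when $|z|<1/q$. By Lemma~\ref{lem:crit}, all the variables below are therefore strongly monotone. In each case $\theta=0$, and $C_1$ is a sufficiently large constant.

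(i) Let $k=\lceil C_1/\eps^2\rceil$, and let $X_j$ have generating function
\[
\exp\big(\tfrac12\gamma_p(z)+\tfrac12\gamma_p(1/z)-1\big),\qquad q<|z|<1/q .
\]
It has mean $0$, variance $(2-p)/p^2$ and fourth moment $O(p^{-4})$. Hence $t=0$, and $\tau=O(k^{-1/2})$ is at most $\eps$. As $S^2>k$, we can choose $p$ so that $\sigma=S$. The sum is compound Poisson and has no jumps with probability $e^{-k}$. So $R\ge\sigma e^{-k}$.

(ii) Let $m=\lceil C_1/\eps\rceil$, $d=\lceil S/m\rceil$, $s=md\in[S,2S]$, $p=1/(2s)$ and $k=m^2$. Let $X_j$ have generating function
\[
\exp\Big(d^2(z-1)+\frac{\gamma_p(z)-1}{2m^3}\Big).
\]
It is the sum of a Poisson variable with mean $d^2$ and a non-negative variable whose $l$th cumulant is $O(s^l/m^3)=O(d^l)$ for $l\le3$. Its third absolute central moment is therefore $O(d^3)$. Moreover,
\[
t=s^2+d,\qquad \sigma=\sqrt{s^2+(4s^2-s)/m}=s\big(1+2/m+O(m^{-2})\big).
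\]
Thus $S\le\sigma\le3S$, and $\tau=O(1/m)$ is at most $\eps$. With probability $e^{-1/(2m)}$ there are no geometric jumps in $X$. By Stirling's formula, a Poisson variable with mean $s^2$ equals $s^2+d$ with probability $(1+O(m^{-2}))/(\sqrt{2\pi}s)$. It follows that
\[
R\ge e^{-1/(2m)}\big(1+2/m-O(m^{-2})\big)\ge1+1/m .
\]

(iii) Take $k=\lceil S^2\rceil$ Poisson variables with mean $1$. Then $t=\sigma^2=k$ and $\tau=O(1/S)$, and Stirling's formula gives $R=1-1/(12k)+O(k^{-2})$.
\end{proof}

\section{Point Probabilities That Vanish}\label{sec:hole}
We now prove Theorem~\ref{thm:hole}. We multiply a well-behaved generating function by a high power of a Blaschke factor. This preserves the condition in Lemma~\ref{lem:crit} and adds an alternating term to the coefficients. The alternating term has a peak, which we tune so that it cancels one coefficient exactly and makes none negative.

Let $N$ be a large integer, and put
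\[
n_0=N^{10}+1,\qquad \kappa=\frac N{n_0},\qquad \rho=\frac{1-\kappa}{1+\kappa},\qquad
B(z)=\frac{z+\rho}{1+\rho z},\qquad B(z)^N=\sum_{n\ge0}b_nz^n .
\]
Asymptotic notation in this section refers to $N\to\infty$. For fixed $\rho$, the peak in $|b_n|$ goes back to Bonar, Carroll and Piranian~\cite{BCP}; see~\cite{BFZ} for precise asymptotics. Our $\rho$ tends to $1$, so we prove what we need.

\begin{lemma}\label{lem:blaschke}
The following hold uniformly for $n\ge1$.
\begin{enumerate}[label=(\alph*),nosep]
\item Both $b_n$ and $b_0+\dots+b_{n-1}-1$ are $O(N^{-8}\log N)$.
\item We have $n|b_n|\le N$. If $|n/n_0-1|\ge\delta$ for a fixed $\delta>0$, then $n|b_n|=o(n^{1/16})$.
\item We have $n_0b_{n_0}\le-cN^{2/3}$.
\end{enumerate}
\end{lemma}
\begin{proof}
On the unit circle, $|B|=1$ and $|1+\rho z|\ge c(\kappa+|1+z|)$. Since $B(z)-1=(1-\rho)(z-1)/(1+\rho z)$, we have there
\begin{equation}\label{eq:B}
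|B^N-1|\le\frac{CN\kappa|1-z|}{\kappa+|1+z|},\qquad
|(B^N)'|\le\frac{CN\kappa}{(\kappa+|1+z|)^2}.
\end{equation}
So $B^N-1$ and $(B^N-1)/(1-z)$ have $L^1$ norm $O(N\kappa\log(1/\kappa))$ on the circle. This proves (a).

In Cauchy's formula $nb_n=\frac1{2\pi i}\oint(B^N)'z^{-n}\,dz$, substitute $B(z)=-e^{2iy}$ with $|y|<\pi/2$. Then $z=-e^{2i\arctan(\kappa\tan y)}$, and we obtain
\[
nb_n=(-1)^{N+n}\,\frac{2N}\pi\int_0^{\pi/2}\cos(2N\Theta(y))\,dy,\qquad
\Theta(y)=y-\frac nN\arctan(\kappa\tan y).
\]
In particular $n|b_n|\le N$. With $s=n/n_0$, the derivative
\[
\Theta'(y)=1-\frac{s}{\cos^2y+\kappa^2\sin^2y}
\]
is monotone. Integration by parts therefore bounds the integral over any interval on which $|\Theta'|\ge a$ by $O(1/(Na))$.

As $\kappa^2=O(sN^{-8})$, the inequality $|\Theta'(y)|\le N^{-1/2}$ implies $\cos y=\sqrt s\,(1+O(N^{-1/2}))$. For $s\ge1+\delta$ and large $N$ this is impossible. For $s\le1-\delta$ it confines $y$ to an interval of length $O_\delta(N^{-1/2})$. In both cases $n|b_n|=O_\delta(\sqrt N)$. This is $o(n^{1/16})$ when $n\ge N^{17/2}$. For smaller $n$, part (a) gives $n^{15/16}|b_n|=O(N^{-1/32}\log N)$. This proves (b).

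For $s=1$ we have $|\Theta'(y)|\ge cy^2$, and $\Theta(y)=-(1-\kappa^2)y^3/3+O(y^5)$ near $0$. The range $y\ge AN^{-1/3}$ contributes $O(A^{-2}N^{-1/3})$ to the integral. Letting first $N$ and then $A$ tend to infinity, we get
\[
N^{1/3}\int_0^{\pi/2}\cos(2N\Theta(y))\,dy\longrightarrow\int_0^\infty\cos(2y^3/3)\,dy>0 .
\]
Since $N+n_0$ is odd, (c) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hole}]
Fix $\Lambda\ge1$ and put $\gamma=\Lambda^2/n_0$. For $\alpha\in[1/16,1/2]$ define
\[
U(z)=(1-z)^{-\alpha},\qquad W(z)=\exp\Big(\frac{\gamma z}{1-z}\Big),\qquad P=B^NUW .
\]
Let $u_n$, $w_n$, $g_n$ and $a_n$ be the Taylor coefficients of $U$, $W$, $UW$ and $P$. For $n\ge1$ we have $u_n=\Theta(n^{\alpha-1})$, and $w_n=\sum_{l\ge1}\binom{n-1}{l-1}\gamma^l/l!$ is increasing in $n$ and at most $\gamma e^{\gamma n}$. Hence
\begin{equation}\label{eq:g}
ng_n\ge nu_n\ge cn^{\alpha}\quad(n\ge1),\qquad n_0g_{n_0}=O_\Lambda(n_0^{\alpha}).
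\end{equation}

We claim that, uniformly in $n\ge1$ and $\alpha$,
\begin{equation}\label{eq:a}
a_n=(1+o(1))g_n+2^{-\alpha}b_n .
\end{equation}
To see this, put $V=(B^N-1)(U-2^{-\alpha})$ and write
\[
P=U+2^{-\alpha}(B^N-1)+V+\frac{B^N}{1-z}\cdot U\cdot(1-z)(W-1).
\]
The coefficients of $U$ and $(1-z)(W-1)$ are non-negative, and those of $B^N/(1-z)$ are $1+o(1)$ by Lemma~\ref{lem:blaschke}(a). So the last term has $n$th coefficient $(1+o(1))(g_n-u_n)$. The function $V$ is continuous on the closed unit disc. On the circle, $|U-2^{-\alpha}|\le C|1+z||1-z|^{-\alpha}$, and~\eqref{eq:B} gives
\[
|V'(z)|\le\frac{CN\kappa|1-z|^{-\alpha}}{\kappa+|1+z|}.
\]
The integral of this bound is $o(1)$. Thus the $n$th coefficient of $V$ is $o(1/n)=o(u_n)$, which proves~\eqref{eq:a}.

Next we choose $\alpha$. By~\eqref{eq:g}, \eqref{eq:a} and Lemma~\ref{lem:blaschke}, the following hold for any fixed $\delta>0$ and all large $N$.
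\begin{itemize}[nosep]
\item For every $\alpha$, we have $a_n>0$ whenever $|n/n_0-1|\ge\delta$. This includes $a_0=\rho^N$.
\item For $\alpha=1/2$, we have $a_n>0$ whenever $n_0/2\le n\le2n_0$, since $N=o(n_0^{1/2})$.
\item For $\alpha=1/16$, we have $a_{n_0}<0$, since $n_0^{1/16}=o(N^{2/3})$.
\end{itemize}
By continuity there is an $\alpha$ with $\min_{n_0/2\le n\le2n_0}a_n=0$, and we fix it. Then all the $a_n$ are non-negative, and $a_t=0$ for some integer $t=(1+o(1))n_0$.

The function $P$ has no zeros in the upper half of the unit disc. Each term of
\[
h(z)=\frac{zP'(z)}{P(z)}=\frac{N(1-\rho^2)}{1+\rho^2+\rho(z+1/z)}+\frac{\alpha z}{1-z}+\frac{\gamma z}{(1-z)^2}
\]
has positive imaginary part there. On $(0,1)$ the function $h$ runs from $0$ to $\infty$, so we can pick $r\in(0,1)$ with $h(r)=t$. Let $Z$ have generating function $P(rz)/P(r)$. Then $I_Z=(-\infty,\log(1/r))$, and $Z$ is strongly monotone by Lemma~\ref{lem:crit}. It has mean $t$, and $\Pr[Z=t]=0$.

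It remains to make $Z$ nearly normal. On $(0,1)$ the first term of $h$ is at most $N\kappa=o(1)$. With $\zeta=n_0(1-r)$, the equation $h(r)=t$ therefore reads
\[
\alpha r/\zeta+\Lambda^2r/\zeta^2=1+o(1).
\]
So $\zeta$ is bounded and $r\to1$. Along a subsequence, $\alpha\to\alpha_*$ and $\zeta\to\zeta_*\in[\Lambda,\Lambda+1/2]$. Put $\Lambda_*=\Lambda^2/\zeta_*\ge\Lambda-1/2$. Since $B^N\to1$ uniformly on $[0,1]$, we get for every $u<1$ that
\[
\E[e^{u(1-r)Z}]=\frac{P(re^{u(1-r)})}{P(r)}\longrightarrow(1-u)^{-\alpha_*}\exp\Big(\frac{\Lambda_*u}{1-u}\Big).
\]
Such convergence is locally uniform and implies convergence of the mean and variance. The limit law has $l$th cumulant $l!\,\Lambda_*+(l-1)!\,\alpha_*$. After standardization, its moment generating function therefore tends to $e^{u^2/2}$ locally uniformly as $\Lambda\to\infty$. Given $m$, we choose first $\Lambda$ and then $N$ so that the standardized moment generating function of $Z$ is within $1/m$ of $e^{u^2/2}$ on $[-m,m]$, and we let $Z_m=Z$.
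\end{proof}

\section{Point Probabilities of One-Sided Variables}\label{sec:one}
The sum in Theorem~\ref{thm:lower}(i) has a large atom at its mean. We now show that when the left tail is light, such an atom must lie well to the left of the mean.

Throughout this section, $Z$ is a non-constant strongly monotone integer variable with $(-\infty,0]\subset\intr I_Z$. We put $\mu=\E[Z]$, $F(\lambda)=\E[e^{i\lambda(Z-\mu)}]$ and $v(\lambda)=-\log|F(\lambda)|$. By Lemma~\ref{lem:crit}, $v$ is smooth on $[0,\pi)$ and $v'>0$ on $(0,\pi)$.

\begin{theorem}\label{thm:key}
Let $0<\lambda_0<1$ and $T=v(\lambda_0)/(6\lambda_0)$. For $Z$ as above and every integer $n\ge\mu-T$,
\[
\Pr[Z=n]\le2\int_0^{\lambda_0}|F(\lambda)|\,d\lambda+\frac CT .
\]
\end{theorem}

The integral of $|F|$ beyond $\lambda_0$ can be much larger than this bound, so the proof has to use the phase of $F$. We first describe the phase and prove two lemmas about it.

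The map $x(\lambda)=1-\cos\lambda$ takes $\Pi=\{0<\re\lambda<\pi,\ \im\lambda>0\}$ conformally onto the upper half-plane. Define $H$ by $H(x(\lambda))=-iF'(\lambda)/F(\lambda)$. By Lemma~\ref{lem:crit} and our assumption on $I_Z$, the function $H$ maps the whole upper half-plane into itself. It extends continuously to $(-\infty,2)$, it is real on $(-\infty,0]$, and $H(0)=0$. Also $\im H(x(s))=v'(s)$ for $0<s<\pi$. The Nevanlinna representation and the Stieltjes inversion formula~\cite[Chapter II]{Don} now give
\[
H(x)=\beta x+\int_{(0,\infty)}\Big(\frac1{y-x}-\frac1y\Big)d\nu(y),
\]
where $\beta\ge0$ and $\nu$ is a positive measure with density $\im H/\pi$ on $(0,2)$. The integral converges at $y=0$ because $v'(s)=O(s)$.

For $0<b\le1$, define
\begin{align*}
g_b(\lambda)&=\beta x(\lambda)+\int_{(x(b),\infty)}\Big(\frac1{y-x(\lambda)}-\frac1y\Big)d\nu(y),\\
\Gamma(s,\lambda)&=\frac{\sin s}{\pi(x(s)-x(\lambda))}=\frac1{2\pi}\Big(\cot\frac{s-\lambda}2+\cot\frac{s+\lambda}2\Big).
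\end{align*}
The representation becomes
\begin{equation}\label{eq:rep}
-iF'(\lambda)/F(\lambda)=g_b(\lambda)+\int_0^b\big(\Gamma(s,\lambda)-\Gamma(s,0)\big)\,dv(s),\qquad\lambda\in\Pi .
\end{equation}
For $s\in(0,1]$ and $\lambda\in[0,1]$ we have $|\Gamma(s,\lambda)|\le1/|s-\lambda|$. Moreover, $\Gamma(s,\lambda)$ has the sign of $s-\lambda$ and increases with $\lambda$ on either side of $s$.

On $[0,b)$ we have $g_b=G\circ x$, where $G$ is a power series with non-negative coefficients and $G(0)=0$. So $g_b$ is increasing and convex. It tends to infinity at $b$, since $v'(b)>0$. Put $K_b=g_b^2/g_b'$. For $0<\lambda\le\xi<b$,
\begin{equation}\label{eq:K}
K_b(\lambda)\le\lambda g_b(\lambda)\qquad\text{and}\qquad
K_b(\lambda)\ge\frac12\Big(\frac{g_b(\lambda)}{g_b(\xi)}\Big)^{3/2}K_b(\xi).
\end{equation}
The first inequality is convexity. For the second, write $g_b^3/K_b^2=(2-x)\cdot G'\cdot(xG'/G)$. The first factor lies in $[1,2]$, and the other two are non-decreasing.

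Call a closed interval $J\subseteq[0,1]$ of positive length \emph{flat} if $v$ varies by at most $1$ on it. For such an interval let $F_J=\min_J|F|$ and
\begin{equation}\label{eq:omega}
\omega_J(\lambda)=g_b(\lambda)+\int_{[0,b]\setminus J}\Gamma(s,\lambda)\,dv(s)-\int_0^b\Gamma(s,0)\,dv(s).
\end{equation}
Here $b$ is any point of $[\max J,1]$, and by~\eqref{eq:rep} the choice does not matter. The function $\omega_J$ is analytic on $\Pi\cup\intr J$. On $\intr J$ it is real, and $\omega_J'\ge g_b'$. The first lemma says that van der Corput's estimates hold as though $\omega_J$ were the derivative of the phase of $F$.

\begin{lemma}\label{lem:vdc}
Let $J$ be flat, let $J'\subseteq J$ be an interval, and let $w\in\R$ and $A,\kappa>0$. Then
\[
\Big|\int_{J'}F(\lambda)e^{-iw\lambda}\,d\lambda\Big|\le
\begin{cases}
CF_J/A&\text{if }|\omega_J-w|\ge A\text{ on }\intr J',\\
CF_J/\sqrt\kappa&\text{if }\omega_J'\ge\kappa\text{ on }\intr J'.
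\end{cases}
\]
\end{lemma}
\begin{proof}
By continuity we may assume that $J'=[a,a']\subset\intr J$. Let $\phi$ be a primitive of $\omega_J$ that is real on $\intr J$, and let $D=Fe^{-i\phi}$. By~\eqref{eq:rep}, $D'/D=i\int_J\Gamma(s,\cdot)\,dv(s)$. So on $\Pi$,
\[
\log D(\lambda)=\text{const}+\frac i\pi\int_J\log\frac{\tan(s/2)+\tan(\lambda/2)}{\tan(s/2)-\tan(\lambda/2)}\,dv(s).
\]
The fraction has argument in $(0,\pi)$, so $\log|D|$ varies by at most $1$ on $\Pi$. Since $|D|=|F|$ on $\intr J$, it follows that $cF_J\le|D|\le CF_J$ on $\Pi$.

Let $\Delta$ be the triangle in the upper half-plane with base $J'$ and base angles $\pi/8$. We claim that
\begin{equation}\label{eq:disc}
\omega_J(a)\le\re\omega_J(\lambda)\le\omega_J(a')\qquad\text{for }\lambda\in\Delta .
\end{equation}
Indeed, $|\arg\sin z|\le|\arg z|$ when $0<\re z\le\pi/2$. So for $\lambda\in\Delta\setminus\{a,a'\}$, each of the four sines in
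\[
\frac{x(\lambda)-x(a)}{x(a')-x(\lambda)}=\frac{\sin\frac{\lambda-a}2\,\sin\frac{\lambda+a}2}{\sin\frac{a'-\lambda}2\,\sin\frac{a'+\lambda}2}
\]
has argument in $[-\pi/8,\pi/8]$. The quotient has non-negative real part, which means that $x(\lambda)$ lies in the closed disc with diameter $[x(a),x(a')]$. Up to additive real constants, $\omega_J$ is a positive mixture of the functions $x$ and $1/(y-x)$, with $y$ real and outside this disc. Each of these is increasing on the diameter and maps the disc to a disc symmetric about the real axis. Its real part is thus smallest at $x(a)$ and largest at $x(a')$. This proves~\eqref{eq:disc}.

Suppose that $\omega_J-w\ge A$ on $J'$. Integrating~\eqref{eq:disc} vertically gives $|F(\lambda)e^{-iw\lambda}|\le CF_Je^{-A\im\lambda}$ on $\Delta$. We move the contour to the two upper sides of $\Delta$ and obtain the bound $CF_J/A$.

Suppose instead that $\omega_J-w\le-A$ on $J'$. Now $|e^{iw\lambda}/F(\lambda)|\le CF_J^{-1}e^{-A\im\lambda}$ on $\Delta$. The same change of contour bounds the integral of $e^{iw\lambda}/F$ over any subinterval of $J'$ by $C/(AF_J)$. On the real axis, the conjugate of $Fe^{-iw\lambda}$ is $|F|^2\cdot e^{iw\lambda}/F$. Since $|F|^2$ is monotone and at most $e^2F_J^2$ on $J$, integration by parts again gives $CF_J/A$.

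Finally, if $\omega_J'\ge\kappa$, then $|\omega_J-w|\le\sqrt\kappa$ only on a subinterval of $J'$ of length at most $2/\sqrt\kappa$. We use the trivial bound there and the first estimate on the rest.
\end{proof}

Let $Q(A)=\sup_{w}\Pr[w\le Z\le w+A]$. Esseen's inequality~\cite[Chapter III]{Petrov} states that $Q(A)\le CA\int_0^{1/A}|F|$. As $|F|$ is monotone, it gives
\begin{equation}\label{eq:Q}
Q(A)\le C\big(As+|F(s)|\big)\qquad\text{for }A\ge1\text{ and }0\le s\le\pi .
\end{equation}

A stationary point of the phase is harmful only if $|F|$ is large there. The second lemma limits this by using that $F$ is a characteristic function. The underlying principle is classical: a curved phase forces Fourier coefficients of large total size (see Kahane~\cite{Kahane}).

\begin{lemma}\label{lem:pos}
Let $0<\lambda<b\le1$, $g=g_b(\lambda)$ and $K=K_b(\lambda)$. If $K\ge(1+v(b))^3$, then
\[
|F(\lambda)|\sqrt K\le C\big(Q(g)+K^{-1/2}\big)=O(1).
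\]
\end{lemma}
\begin{proof}
Let $d\in[0,\lambda]$ maximize $d^2g_b'(\lambda-d)$, and put $\kappa=g_b'(\lambda-d)$. Then
\[
g=\int_0^\lambda g_b'(\lambda-r)\,dr\le\int_0^\infty\min\Big\{g_b'(\lambda),\frac{d^2\kappa}{r^2}\Big\}dr=2d\sqrt{\kappa g_b'(\lambda)} .
\]
So $d^2\kappa\ge K/4$. Since $d\kappa\le g$, also $d\ge K/(4g)$.

Cut $[\lambda-d,\lambda]$ into the flat pieces on which $j-1\le v(\lambda)-v\le j$, for integers $1\le j\le1+v(b)$. For some $j$, the $j$th piece $J$ has length $|J|\ge d/(2j^2)$. As $F_J\ge e^{j-1}|F(\lambda)|$, we get
\[
|J|F_J\ge cd\,|F(\lambda)|\qquad\text{and}\qquad |J|\ge\frac{K}{8g(1+v(b))^2}\ge\frac{v(b)}{8g}.
\]
Let $J'$ be the middle third of $J$. On $J'$ we have $0\le g_b\le g$, and the middle term of~\eqref{eq:omega} has modulus at most $3v(b)/|J|\le24g$. So $\omega_J(J')$ is an interval of length $O(g)$, and $Z-\mu$ is within distance $g$ of it with probability $O(Q(g))$. We also have $\omega_J'\ge\kappa$ on $J'$. Apply Lemma~\ref{lem:vdc} with $w=Z-\mu$, using its second bound on this event and its first bound otherwise. This gives
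\[
\tfrac13|J|F_J^2\le\int_{J'}|F|^2=\E\Big[\int_{J'}F(s)e^{-is(Z-\mu)}\,ds\Big]\le CF_J\Big(\frac{Q(g)}{\sqrt\kappa}+\frac1g\Big).
\]
Hence $d\sqrt\kappa\,|F(\lambda)|\le C(Q(g)+\sqrt\kappa/g)$. The lemma follows, since $d\sqrt\kappa\ge\sqrt K/2$ and $\kappa\le g_b'(\lambda)=g^2/K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
Put $w=n-\mu\ge-T$. The Fej\'er kernel $\int_{-1}^1(1-|\lambda|)e^{iu\lambda}\,d\lambda$ is non-negative and equals $1$ at $u=0$. Taking its expectation at $u=Z-n$, we find that
\begin{equation}\label{eq:fejer}
\Pr[Z=n]\le2\int_0^{\lambda_0}|F|+2\max_{\lambda_0\le s\le1}\Big|\int_{\lambda_0}^sF(\lambda)e^{-iw\lambda}\,d\lambda\Big| .
\end{equation}
Call an integer $\ell\ge1$ a \emph{level} if $J_\ell=\{\lambda\in[\lambda_0,1]:\ell-1\le v(\lambda)\le\ell\}$ has positive length. For a level $\ell$, let $b_\ell=\max J_\ell$, and abbreviate $g_{b_\ell}$ and $K_{b_\ell}$ to $g_\ell$ and $K_\ell$. Define $\xi_\ell\in(0,b_\ell)$, $M_\ell$ and $\eta_\ell$ by
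\[
g_\ell(\xi_\ell)=T,\qquad M_\ell=K_\ell(\xi_\ell)=T^2/g_\ell'(\xi_\ell),\qquad \eta_\ell=e^{-\ell}\sqrt{M_\ell}.
\]
We have $\int_0^{\lambda_0}\Gamma(s,0)\,dv(s)\ge\frac1\pi\cot(\lambda_0/2)v(\lambda_0)\ge3T$. So~\eqref{eq:omega} shows that $\omega_{J_\ell}\le g_\ell-3T$ on $\intr J_\ell$. On the part of $J_\ell$ to the left of $\xi_\ell$ we thus have $\omega_{J_\ell}-w\le-T$. On the part to the right we have $\omega_{J_\ell}'\ge T^2/M_\ell$. By Lemma~\ref{lem:vdc}, the last term of~\eqref{eq:fejer} is at most $\frac CT\sum_\ell(e^{-\ell}+\eta_\ell)$. It remains to prove that
\begin{equation}\label{eq:sum}
\sum_\ell\eta_\ell=O(1).
\end{equation}

Each $\eta_\ell$ is $O(1)$. This is clear if $M_\ell<(1+\ell)^3$, and otherwise it follows from Lemma~\ref{lem:pos} at $\xi_\ell$.

Let $L$ be any integer exceeding a large universal constant. None of the constants below depends on $L$. Call a level $\ell$ \emph{heavy} if $\ell\ge L$ and $\eta_\ell\ge L^{-2}$. Then $M_\ell\ge L^{-4}e^{2\ell}\ge e^{1.9\ell}$. We will show that there are no three heavy levels whose pairwise distances are all at least $L$. It follows that at most $3L$ levels have $\eta_\ell\ge L^{-2}$, and letting $L$ run through the powers of two gives~\eqref{eq:sum}.

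\medskip\noindent\emph{Step 1: up to a heavy level, $|F|$ decays slowly.}
Let $\ell$ be heavy, let $s\le b_\ell$, and suppose that $N=Ts\ge e^L$. We claim that
\begin{equation}\label{eq:slow}
v(s)\le100\log N .
\end{equation}
Since $v(s)\le\ell$, we may assume that $N<e^{\ell/100}$. Choose $\lambda<\xi_\ell$ with $g_\ell(\lambda)=TN^{-8}$. By~\eqref{eq:K},
\[
g_\ell(\lambda)\ge K_\ell(\lambda)\ge\tfrac12N^{-12}M_\ell\ge e^\ell\ge\max\{(1+\ell)^3,N^{14}\}.
\]
Lemma~\ref{lem:pos} and~\eqref{eq:Q} now give
\[
\tfrac12L^{-2}N^{-6}\le|F(\lambda)|\sqrt{K_\ell(\lambda)}\le C\big(N^{-7}+|F(s)|\big).
\]
As $N\ge e^L$, this forces $|F(s)|\ge N^{-7}$, which proves~\eqref{eq:slow}.

\medskip\noindent\emph{Step 2: between two distant heavy levels, $|F|$ drops sharply.}
Let $\ell$ and $\ell'\ge\ell+L$ be heavy, and write $M=M_\ell$. We first show that $g_{\ell'}(\xi_\ell)<T/4$. Otherwise $g_{\ell'}(\lambda)=T/4$ for some $\lambda\le\xi_\ell$. Then $|F(\lambda)|\ge e^{-\ell}$, and $K_{\ell'}(\lambda)\ge M_{\ell'}/16$ by~\eqref{eq:K}. Lemma~\ref{lem:pos} would give $e^LL^{-2}\le e^{-\ell}\sqrt{M_{\ell'}}=O(1)$, which is false.

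Put $a=\xi_\ell-M/(2T)$. This is positive by~\eqref{eq:K}, and $g_\ell(a)\ge T/2$ by convexity. Hence
\[
\frac T4\le g_\ell(a)-g_{\ell'}(a)=\int_{b_\ell}^{b_{\ell'}}\big(\Gamma(s,a)-\Gamma(s,0)\big)\,dv(s)\le\int_{b_\ell}^{b_{\ell'}}\frac{dv(s)}{s-a}.
\]
It follows that some $s\in[b_\ell,b_{\ell'}]$ satisfies
\[
v(s)\ge\tfrac1{12}\sqrt{MT(s-a)} .
\]
Indeed, if there were none, integration by parts would bound the last integral by $\frac16\sqrt{MT/(b_\ell-a)}\le\frac{\sqrt2}6T<T/4$.

Fix such an $s$ and put $N=Ts$. Then $T\ge N\ge T(s-a)\ge M/2\ge e^L$, so~\eqref{eq:slow} applies at the level $\ell'$. It gives $\sqrt{MT(s-a)}\le1200\log N$. For large $L$ we conclude that
\begin{equation}\label{eq:drop}
M\le C\log N,\qquad s-a\le\sqrt N/T,\qquad v(s)\ge M/17\ge\ell+1 .
\end{equation}

\medskip\noindent\emph{Step 3: a sharp drop restricts $N$.}
Let $\tilde Z$ be the difference of two independent copies of $Z$, so that $|F(\lambda)|^2=\E[\cos\lambda\tilde Z]$. For $\sqrt N/T\le r\le s$ we have $0\le s-r\le a$ and $s\le s+r<\pi$. Thus $|F(s-r)|\ge e^{-\ell}$ and $|F(s+r)|\le e^{-\ell-1}$, and
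\begin{align*}
ce^{-2\ell}\log N&\le\int_{\sqrt N/T}^s\frac{|F(s-r)|^2-|F(s+r)|^2}r\,dr
=2\E\Big[\sin(s\tilde Z)\int_{\sqrt N/T}^s\frac{\sin(r\tilde Z)}r\,dr\Big]\\
&\le C\E\Big[\min\Big\{1,\frac T{\sqrt N|\tilde Z|}\Big\}\Big]
\le C\big(Q(TN^{-1/4})+N^{-1/4}\big).
\end{align*}
We bound $Q$ by~\eqref{eq:Q} at the point $N^{1/8}/T$. Since $C\log N\ge M\ge L^{-4}e^{2\ell}$ by~\eqref{eq:drop}, we get
\[
cL^{-4}\le e^{-2\ell}\log N\le C\big(N^{-1/8}+|F(N^{1/8}/T)|\big).
\]
Here $N^{-1/8}\le e^{-L/8}$, so $|F(N^{1/8}/T)|\ge cL^{-4}$. To summarize, any two heavy levels $\ell$ and $\ell'\ge\ell+L$ yield a number $N$ with
\begin{equation}\label{eq:N}
N\ge Tb_\ell,\qquad cL^{-4}e^{2\ell}\le\log N\le Ce^{2\ell},\qquad v(N^{1/8}/T)<L-1 .
\end{equation}

\medskip
Now suppose that $\ell_1<\ell_2<\ell_3$ are heavy, with gaps at least $L$. Let $N_1$ and $N_2$ be given by~\eqref{eq:N} for the pairs $(\ell_1,\ell_2)$ and $(\ell_2,\ell_3)$. Since $v(N_2^{1/8}/T)<L-1\le v(b_{\ell_1})$, we have $N_2^{1/8}\le Tb_{\ell_1}\le N_1$. Therefore
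\[
cL^{-4}e^{2\ell_2}\le\log N_2\le8\log N_1\le Ce^{2\ell_1}.
\]
This contradicts $\ell_2\ge\ell_1+L$ for large $L$, and the proof is complete.
\end{proof}

\section{Point Probabilities of Sums}\label{sec:sums}
We return to the setting of the introduction. Theorem~\ref{thm:key} loses a constant factor. To obtain an asymptotic estimate, we apply it to three independent parts of the sum.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $F$ be the characteristic function of $Y-t$, so that $\Pr[Y=t]=\frac1{2\pi}\int_{-\pi}^\pi F$. Put $\lambda_0=1/(20\sigma\tau)\le1/2$. By~\cite[Chapter V, Lemma 1]{Petrov},
\[
|F(\lambda)-e^{-\sigma^2\lambda^2/2}|\le16\tau|\sigma\lambda|^3e^{-\sigma^2\lambda^2/3}\qquad\text{for }|\lambda|\le1/(4\sigma\tau).
\]
Consequently,
\begin{equation}\label{eq:central}
\frac1{2\pi}\int_{-\lambda_0}^{\lambda_0}F(\lambda)\,d\lambda=\frac{1+O(\tau)}{\sqrt{2\pi}\,\sigma}.
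\end{equation}

Let $Z$ be a sum of some of the $Y_j$ with $\Var[Z]\ge\sigma^2/4$, and let $f_Z$ be its characteristic function. The variable $Z$ is strongly monotone, because its tilts are sums of independent tilts of the $Y_j$. Applying $\cos u\le1-u^2/2+|u|^3/6$ to the symmetrized summands gives $|f_Z(\lambda)|\le\exp(-\frac12\Var[Z]\lambda^2+\frac23\tau\sigma^3|\lambda|^3)$. Together with monotonicity, this shows that
\begin{equation}\label{eq:decay}
|f_Z(\lambda)|\le e^{-\sigma^2\lambda^2/12}\ \text{ for }|\lambda|\le\lambda_0,\qquad
|f_Z(\lambda)|\le e^{-c/\tau^2}\ \text{ for }\lambda_0\le|\lambda|\le\pi .
\end{equation}

(i) This follows from~\eqref{eq:central} and~\eqref{eq:decay} with $Z=Y$.

(ii) Changing signs if necessary, we may assume that $I$ is unbounded below. Then Theorem~\ref{thm:key} applies to every $Z$ as above. By~\eqref{eq:decay}, its parameter $T$ is at least $T_0=\sigma/(1440\tau)$, and
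\begin{equation}\label{eq:bounded}
\Pr[Z=n]\le C(1+\tau)/\sigma\qquad\text{for }n\ge\E[Z]-T_0 .
\end{equation}
Taking $Z=Y$ gives $R=O(1+\tau)$, which settles the case $\tau\ge1/50$.

If $\tau<1/50$, then $\Var[Y_j]\le\tau^{2/3}\sigma^2\le\sigma^2/12$ for all $j$. We can thus group the summands as $Y=Z_1+Z_2+Z_3$, with each $\Var[Z_l]\ge\sigma^2/4$. Write the mass function of $Z_l$ as $q_l+r_l$, where $r_l$ is its restriction to $\{n<\E[Z_l]-T_0\}$. By~\eqref{eq:bounded} and Chebyshev's inequality,
\[
\|q_l\|_2^2\le\|q_l\|_\infty=O(1/\sigma),\qquad\|r_l\|_1=O(\tau^2).
\]
Expand the convolution of the three mass functions at $t$. The term $(r_1*r_2*r_3)(t)$ vanishes, because $t=\E[Y]$. Every term containing both a $q_l$ and an $r_{l'}$ is $O(\tau^2/\sigma)$. With $\hat q_l(\lambda)=\sum_nq_l(n)e^{in\lambda}$, we get
\[
\Pr[Y=t]=\frac1{2\pi}\int_{-\pi}^\pi\hat q_1\hat q_2\hat q_3\,e^{-it\lambda}\,d\lambda+O(\tau^2/\sigma).
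\]
The integrand is $F+O(\tau^2)$, so on $[-\lambda_0,\lambda_0]$ we may replace it by $F$ at a cost of $O(\lambda_0\tau^2)=O(\tau/\sigma)$. Outside this interval, $|\hat q_1|=O(\tau^2)$ by~\eqref{eq:decay}. By Cauchy--Schwarz and Parseval, that range contributes $O(\tau^2\|q_2\|_2\|q_3\|_2)=O(\tau^2/\sigma)$. Now~\eqref{eq:central} proves (ii).

(iii) By Lemma~\ref{lem:crit}, $\Psi(z)=\log\E[e^{z(Y-t)}]$ is analytic for $|\im z|<\pi$, and $\im\Psi'(z)$ has the sign of $\im z$. Write $\Psi'(z)=\sum_{n\ge1}c_nz^n$, where the $c_n$ are real and $c_1=\sigma^2$. We use the classical coefficient bound for typically real functions~\cite{Rog}: since $|\sin ns|\le n\sin s$ on $[0,\pi]$,
\[
|c_n|=\Big|\frac2\pi\int_0^\pi\im\Psi'(e^{is})\sin(ns)\,ds\Big|\le nc_1 .
\]
For $|\lambda|\le1/4$, the real part of $\Psi(i\lambda)$ is thus $-\sigma^2\lambda^2/2+O(\sigma^2\lambda^4)$ and at most $-\sigma^2\lambda^2/4$. Its imaginary part is $O(\sigma^2|\lambda|^3)$. Hence
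\[
\re F(\lambda)=e^{-\sigma^2\lambda^2/2}+O\big((\sigma^2\lambda^4+\sigma^4\lambda^6)e^{-\sigma^2\lambda^2/4}\big).
\]
For $1/4\le|\lambda|\le\pi$, monotonicity gives $|F(\lambda)|\le e^{-\sigma^2/64}$. Integrating, we obtain $R=1+O(\sigma^{-2})$.
\end{proof}

\begin{example}\label{ex}
Let each $X_j$ have generating function $\exp(\gamma_p(z)-1)$, where $1/p\ge2$ is an integer, and let $t=k/p$. This is the sum from Theorem~\ref{thm:lower}(i) with all its jumps made positive. Here $\sigma=\Theta(\sqrt k/p)$ and $\tau=\Theta(1/\sqrt k)$. The estimate of~\cite{AAKT} has relative error $O(1/(p\sqrt k))$, whereas Theorem~\ref{thm:upper}(ii) gives $O(1/\sqrt k)$ for every $p$. On the other hand, $\Pr[X=0]=e^{-k}$, and $|F|\ge e^{-2k}$ on the real line. As $p\to0$ with $k$ fixed, both $\sigma\max_n\Pr[X=n]$ and $\sigma\int_{-\pi}^\pi|F|$ therefore tend to infinity. So Theorem~\ref{thm:upper}(ii) cannot come from a local limit theorem that is uniform over the integers, nor from bounding the high frequencies of $F$ in absolute value.
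\end{example}

\end{document}
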